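# SOLVABILITY OF FIRST ORDER CONDITIONS FOR NONSMOOTH DISCRETIZED OPTIMAL CONTROL PROBLEMS: A DETERMINANTAL LIMIT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discretized distributed control of $-\Delta y+\lambda\max(0,y)=u$, Chen proved that an optimal solution satisfies first order conditions if its state has no zero component. We determine how often this happens on fine meshes. We treat mass lumped schemes with a maximum principle in two and three dimensions, a nonzero constant boundary value, and a nondegenerate random target. The continuous optimal state is assumed to lie below the target and to cross zero transversally, away from a strictly complementary control bound. We prove that the set of nodes where the discrete optimal state vanishes converges in distribution, in the Hausdorff topology, to a mixture of determinantal point processes on the interface. The probability that the optimal solution satisfies the first order conditions tends to the mean reciprocal of a Fredholm determinant. There are strongly convex examples in which the limiting probability that these conditions have any solution is arbitrarily small.

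**Key words.** optimal control, first order condition, nonsmooth, discretization, determinantal point process

**AMS subject classifications.** 49K20, 49M25, 60G55

## 1. Introduction

Let $\Omega\subset R^d$, $d\in\{2,3\}$, be a bounded open convex polytope. The subject of this paper is the problem

$$
\begin{aligned}
&\text{minimize}\quad \frac12\int_\Omega (y-y_d)^2dx+\frac\alpha2\int_\Omega(u-u_d)^2dx\\
&\text{subject to}\ -\Delta y+\lambda\max(0,y)=u\ \text{ in }\Omega,\quad y=g\ \text{ on }\partial\Omega,\quad u\le q,
\end{aligned}\tag{1.1}
$$

where $\alpha>0$, $\lambda>0$, and $g\ne0$ are constants and $y_d,u_d,q\in C(\bar\Omega)$.

Fix a sequence of shape regular, quasi-uniform simplicial meshes with sizes $h\to0$. Let $x_1,\dots,x_n$ be the interior nodes, $A$ the stiffness matrix of linear finite elements, and $D$ the lumped mass matrix. We assume that the off-diagonal entries of $A$ are nonpositive. This covers nonobtuse meshes and the five-point and seven-point difference schemes on a box. With the data replaced by their nodal values, the discrete problem is

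$$
\begin{aligned}
&\text{minimize}\quad \frac12(y-y_d)^TD(y-y_d)+\frac\alpha2(u-u_d)^TD(u-u_d)\\
&\text{subject to}\quad A(y-g)+\lambda D\max(0,y)=Du,\quad u\le q .
\end{aligned}\tag{1.2}
$$

A translation of $u$ removes $g$ and puts (1.2) in the class studied by Chen [3]. The first order conditions of [3] are

$$
\begin{pmatrix}
D(y-y_d)+As+\lambda DE(y)s\\
\alpha D(u-u_d)-Ds+t\\
A(y-g)+\lambda D\max(0,y)-Du\\
\min(t,q-u)
\end{pmatrix}=0,\tag{1.3}
$$

where $E(y)$ is diagonal, with $E_{ii}(y)=1$ if $y_i>0$ and $E_{ii}(y)=0$ otherwise. By [3, Theorems 3.1–3.3], local optimality is equivalent to (1.3) at points where the state is a differentiable function of the control. Since $D$ is nonsingular, [3, Theorem 2.1] reduces this hypothesis to

$$
y_i\ne0,\qquad i=1,\dots,n.\tag{1.4}
$$

Christof, Clason, Meyer, and Walther [4] later proved that the continuous state is Gâteaux differentiable in the control exactly when $\{y=0\}$ has measure zero. For problems without control bounds they derived optimality systems in which the coefficient corresponding to $E$ takes values in $[0,1]$ on $\{y=0\}$. They also computed an example whose state vanishes on half of the domain. Second order conditions are given in [12], and error estimates for a related quasilinear problem in [6].

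These results leave open what happens to (1.3) when the optimal state of (1.1) vanishes only on a regular hypersurface $\Sigma$. The continuous analogue of (1.4) then holds, and a generic hypersurface contains no node. One might therefore expect that (1.4) could be dropped from the results of [3] for generic data on fine meshes.

In this paper we show that it cannot, and we compute how often it fails. We assume that the optimal state lies strictly below $y_d$, and that the control bound is inactive on $\Sigma$ and strictly complementary (Definition 2.3). The target is a random series with a complete family of modes and absolutely continuous conditional laws (Assumption (N) in section 3). Its random part may be arbitrarily small and smooth. Under these assumptions we prove the following.

1. The set of nodes at which the discrete optimal state is exactly zero has a limit law in the Hausdorff topology. Given the target, the limit is a determinantal point process on $\Sigma$ (Theorem 3.1).
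2. The probability that the discrete optimal solution satisfies (1.4), or (1.3), tends to
$$p=\mathbb E\big[\det(I+T)^{-1}\big].$$
Here $T$ is an explicit trace class operator determined by the solution of (1.1), so $p$ does not depend on the meshes. If $y_d$ lies strictly above every feasible state, then $p$ is also the limiting probability that (1.3) has a solution (Theorem 4.1).
3. For almost every target with $\Sigma\neq\emptyset$, each of these properties holds on infinitely many of the meshes and fails on infinitely many (Theorem 4.1).
4. In a family of strongly convex examples, $-\log p$ has the exact order $\alpha^{-(d-1)/3}$ as $\alpha\to0$ (Example 4.1).

The proof does not count nodes near $\Sigma$. The derivative of the discrete optimal state with respect to the target depends on the zero set and oscillates as $h\to0$. Its minors nevertheless converge weakly to those of the continuous derivative, and we show that these limits determine the law of the zero set.

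Weak continuity of minors is due to Reshetnyak [13] and Ball [2]. Its use together with Young measures comes from the theory of microstructure [11]. Determinantal processes were introduced by Macchi [10]. Identities that go in the opposite direction to ours, from a determinantal law to the mean of a random projection and of its minors, appear in [7, 9]. The closest analogue of our limit law known to us is finite dimensional: Knight [8] found the limit distribution of the design points fitted exactly by linear quantile regression.

We use the following notation. The inner product and norm of $L^2=L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $v^+=\max(0,v)$. A vector $v\in R^n$ is identified with the step function that equals $v_i$ on the barycentric dual cell of $x_i$ and vanishes on the cells of boundary nodes. Thus $v^TDw=(v,w)$. The $L^2$ projection onto these step functions is $P_h$, and $\tilde v$ is the finite element function in $H_0^1$ with nodal values $v_i$. For $v\in C(\bar\Omega)$, we say $v_h\to v$ uniformly if $\max_i|v_h(x_i)-v(x_i)|\to0$. We put $L=D^{-1}A$. The sign condition on $A$ gives

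$$0\le(L+\lambda\chi)^{-1}\le L^{-1}\quad\text{entrywise, whenever }0\le\chi\le1.\tag{1.5}$$

The same comparison holds for $-\Delta$ with zero boundary values.

## 2. Differentiability

This section studies the optimal state as a function of the target. We first record two properties of the discretization.

**LEMMA 2.1.** *Let $z_h\in R^n$.*

(i) *We have $\|z_h\|_\infty\le C\|Lz_h\|$. If $Lz_h\rightharpoonup f$ in $L^2$, then $z_h\to z=(-\Delta)^{-1}f$ uniformly and $\tilde z_h\to z$ in $H^1$.*

(ii) *Let $U\subset\Omega$ be open and $1-\zeta\in C_c^\infty(U)$. For small $h$, the vector $c_h=L(\zeta z_h)-\zeta Lz_h$ vanishes at the nodes outside $U$, and $\|c_h\|\le C\|\tilde z_h\|_{H^1(U)}$. Here products are taken nodewise.*

*Proof.* (i) Let $w=(-\Delta)^{-1}Lz_h$. Convexity of $\Omega$ gives $\|w\|_{H^2}\le C\|Lz_h\|$. For $v\in R^n$,

$$|(\nabla(\tilde z_h-w),\nabla\tilde v)|=|(Lz_h,v-\tilde v)|\le Ch\|Lz_h\|\,\|\nabla\tilde v\|.$$

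Hence $\tilde z_h$ differs from the nodal interpolant of $w$ by at most $Ch\|Lz_h\|$ in $H^1$. The inverse inequality $\|\tilde v\|_\infty\le Ch^{-1/2}\|\tilde v\|_{H^1}$ bounds the nodal error by $Ch^{1/2}\|Lz_h\|$; see [5] for the interpolation and inverse estimates. Both claims follow, because $H^2$ is compactly embedded in $C(\bar\Omega)$ and in $H^1$.

(ii) Writing $z_j$ for the components of $z_h$, we have

$$D_{ii}(c_h)_i=z_i\sum_jA_{ij}(\zeta_j-\zeta_i)+\sum_jA_{ij}(\zeta_j-\zeta_i)(z_j-z_i).$$

This vanishes unless $x_i$ is within distance $h$ of the support of $1-\zeta$. For such $i$ and small $h$, the $i$th row of $A$ annihilates affine functions. Since $|A_{ij}|\le Ch^{d-2}$, the first sum is $O(h^d)$. Thus $|(c_h)_i|\le C(|z_i|+h^{-1}\max_j|z_j-z_i|)$, where $j$ runs over the neighbors of $i$. Squaring and summing gives the estimate. □

Let $y(u)$ be the state belonging to $u$. By comparison, $y(\cdot)$ is increasing, pointwise concave, and Lipschitz continuous from $L^2$ to $L^\infty$. Therefore

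$$\theta^+(u)=\tfrac12\|(y_d-y(u))^+\|^2+\tfrac\alpha2\|u-u_d\|^2$$

is strongly convex. It is at most the objective of (1.1), with equality when $y(u)\le y_d$. The same statements hold in the discrete case, uniformly in $h$. We associate with $\theta^+$ the system

$$
\begin{aligned}
y&=y(u),& u&=\min(q,u_d+s/\alpha),\\
(-\Delta+\lambda\chi)s&=(y_d-y)^+,\qquad& 1_{\{y>0\}}&\le\chi\le1_{\{y\ge0\}},
\end{aligned}\tag{2.1}
$$

with $s\in H_0^1$. Its discrete version, with $L$ in place of $-\Delta$, is denoted by $(2.1)_h$.

**LEMMA 2.2.** *For every $y_d\in C(\bar\Omega)$, the systems (2.1) and $(2.1)_h$ are solvable. Their components $(y,u)$ and $(y_h,u_h)$ are unique, and $u$ and $u_h$ minimize the respective functionals $\theta^+$ subject to the control bound. The maps $y_d\mapsto y$ and $y_d\mapsto y_h$ are Lipschitz continuous in the maximum norm, uniformly in $h$. Moreover, $y_h\to y$ and $u_h\to u$ uniformly.*

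*Proof.* In the discrete case, minimize $\frac12\|(y_d-y)^+\|^2+\frac\alpha2\|u-u_d\|^2$ subject to

$$L(y-g)+\lambda y^+\le u,\qquad u\le q.$$

Every feasible pair has $y\le y(u)$. So the minimizer of $\theta^+$, together with its state, solves this convex program. Slater's condition holds, and the multiplier rule is $(2.1)_h$.

Comparison with the control $q$ bounds $u_h$ in $L^2$. By (1.5) and Lemma 2.1, $y_h$ and $s_h$ are bounded in $L^\infty$, and so $L(y_h-g)$ and $Ls_h$ are bounded in $L^2$. Hence every subsequence has a further subsequence along which $y_h,s_h,u_h$ converge uniformly and $\chi_h$ converges weakly-$*$. The limit solves (2.1).

Take a solution of either system, put $e=(y_d-y)^+$, and let $u'\le q$ have state $y'$. Since $s\ge0$ and $\chi(y'-y)\le (y')^+-y^+$, we have

$$(e,y'-y)\le(s,u'-u)\le\alpha(u-u_d,u'-u).\tag{2.2}$$

This gives $\theta^+(u')\ge\theta^+(u)+\frac\alpha2\|u'-u\|^2$, which proves minimality and uniqueness. Uniqueness gives convergence of the whole sequence $(y_h,u_h)$.

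Finally, add the inequalities (2.2) for two targets and write $\delta$ for differences. Since $(\delta e,\delta y_d-\delta y)\ge\|\delta e\|^2$, we obtain

$$\alpha\|\delta u\|^2\le(\delta e,\delta y)\le(\delta e,\delta y_d)-\|\delta e\|^2\le\tfrac14\|\delta y_d\|^2.\tag{2.3}$$

The Lipschitz bounds follow. □

The control in (2.1) is continuous, so $y\in C^1(\Omega)$. Since $g\ne0$, the set $\Sigma=\{y=0\}$ is a compact subset of $\Omega$.

**DEFINITION 2.3.** *A target $y_d$ is regular if the solution of (2.1) satisfies the following conditions.*

- (R1) *$y<y_d$ on $\bar\Omega$.*
- (R2) *$\nabla y\ne0$ and $u<q$ on $\Sigma$.*
- (R3) *The set $\{u_d+s/\alpha=q\}$ has measure zero.*

Under (R1), $(y,u)$ is the unique global solution of (1.1). Conversely, a local solution of (1.1) with $y<y_d$ on $\bar\Omega$ minimizes $\theta^+$, so it solves (2.1). Under (R1) we also have $y_h<y_d$ for small $h$, and then $(y_h,u_h)$ is the unique global solution of (1.2).

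By (R2), $\Sigma$ has measure zero. Thus $\chi=1_{\{y>0\}}$ a.e., $s$ is unique, and $s_h\to s$ uniformly. The strong maximum principle gives $s>0$ in $\Omega$. We set

$$\mathcal O=\{x\in\Omega\mid u<q\},\qquad \mathcal O_h=\{x_i\mid u_h<q\},\qquad K_h=\{x_i\mid y_h=0\},\qquad E_h=E(y_h).$$

For a regular target, uniform convergence and (R3) imply

$$E_h\to\chi,\qquad 1_{\mathcal O_h}\to1_{\mathcal O}\qquad\text{a.e.}\tag{2.4}$$

Moreover, the nodes in any compact subset of $\mathcal O$ belong to $\mathcal O_h$ for small $h$.

The linearized states form the Hilbert space

$$
\begin{aligned}
\mathcal H&=\{z\in H^2\cap H_0^1\mid(-\Delta+\lambda\chi)z=0\text{ a.e. outside }\mathcal O\},\\
\langle z,z'\rangle&=(z,z')+\alpha\big((-\Delta+\lambda\chi)z,(-\Delta+\lambda\chi)z'\big).
\end{aligned}
$$

Its norm is equivalent to the $H^2$ norm, and it contains $C_c^\infty(\mathcal O)$. Since $d\le3$, there are elements $G_x\in\mathcal H$, continuous in $x$, with $\langle G_x,z\rangle=z(x)$. Put $G(x,x')=\langle G_x,G_{x'}\rangle$. With $\sigma$ the surface measure on $\Sigma$, define

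$$d\nu=\frac{\lambda s}{|\nabla y|}\,d\sigma,\qquad \langle Tz,z'\rangle=\int_\Sigma zz'\,d\nu.\tag{2.5}$$

The operator $T=\int G_x\otimes G_x\,d\nu$ on $\mathcal H$ is positive semidefinite and has finite trace $\int G(x,x)\,d\nu$.

Let $\iota:\mathcal H\to L^2$ be the inclusion. For compact $K\subset\Sigma$, let $\Pi_K$ be the orthogonal projection onto the closed span of $\{G_x\mid x\in K\}$. Define operators on $L^2$ by

$$V=\iota(I+T)^{-1}\iota^*,\qquad V^K=\iota(I-\Pi_K)\iota^*.\tag{2.6}$$

Then

$$(v,V^Kv)=\max\{2(v,z)-\langle z,z\rangle\mid z\in\mathcal H,\ z=0\text{ on }K\}.\tag{2.7}$$

For an arbitrary target, define $\mathcal H_h\subset R^n$ and $\langle\cdot,\cdot\rangle_h$ in the same way, using $L+\lambda E_h$ and $\mathcal O_h$. Let $V_hv$ be the maximizer in

$$(v,V_hv)=\max\{2(v,z)-\langle z,z\rangle_h\mid z\in\mathcal H_h,\ z=0\text{ on }K_h\}.\tag{2.8}$$

The operator $V_h$ on $L^2$ is self-adjoint, and $0\le V_h\le I$.

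**THEOREM 2.4.** (i) *For Lebesgue almost every nodal vector $y_d\in R^n$ with $y_h<y_d$, the derivative of $y_d\mapsto y_h$ is $V_h$.*

(ii) *At a regular target, the directional derivative of $y_d\mapsto y$ in a direction $v\in C(\bar\Omega)$ is $Vv$.*

*Proof.* (i) Consider two targets with $y_h<y_d$ and with the same triple $(E_h,K_h,\mathcal O_h)$. Let $v$, $z$, and $r$ be the differences of the targets, the states, and the multipliers $s_h$. Then $z=0$ on $K_h$, and

$$(L+\lambda E_h)z=1_{\mathcal O_h}r/\alpha,\qquad (L+\lambda E_h)r=v-z\ \text{ outside }K_h.$$

Test the second equation with any $z'\in\mathcal H_h$ vanishing on $K_h$. This gives $\langle z,z'\rangle_h=(v,z')$, so $z=V_hv$. There are finitely many triples, and the claim follows from Rademacher's theorem and the Lebesgue density theorem.

(ii) Let the subscript $\tau>0$ refer to the target $y_d+\tau v$. Put

$$z_\tau=\frac{y_\tau-y}\tau,\qquad r_\tau=\frac{s_\tau-s}\tau,\qquad \mu_\tau=\lambda s\,\frac{\chi_\tau-\chi}\tau.$$

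By (2.3), $z_\tau$ is bounded in $H^2$. For small $\tau$, condition (R1) gives

$$(-\Delta+\lambda\chi_\tau)r_\tau=v-z_\tau-\mu_\tau.\tag{2.9}$$

We have $\chi_\tau=\chi$ outside $\{|y|\le C\tau\}$, and this set has measure $O(\tau)$ by (R2). Hence $\mu_\tau$ is bounded in $L^1$. The inverse of $-\Delta+\lambda\chi_\tau$ is uniformly bounded from $L^2$ to $L^\infty$, so by duality $r_\tau$ is bounded in $L^2$. Along a subsequence, $z_\tau\to z$ uniformly and weakly in $H^2$, and $r_\tau\rightharpoonup r$ in $L^2$.

Since $s_\tau\to s$ in $L^2$, condition (R3) allows us to write $(u_\tau-u)/\tau=\vartheta_\tau r_\tau/\alpha$, where $0\le\vartheta_\tau\le1$ and $\vartheta_\tau\to1_{\mathcal O}$ in measure. The state equation therefore yields

$$(-\Delta+\lambda\chi)z=1_{\mathcal O}\,r/\alpha.\tag{2.10}$$

In particular, $z\in\mathcal H$.

Next let $\varphi\ge0$ be continuous, and suppose $|z-c|<\epsilon$ on its support for some constant $c$. On that support, for small $\tau$,

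$$1_{\{y>-\tau(c-\epsilon)\}}\le\chi_\tau\le1_{\{y>-\tau(c+\epsilon)\}}.$$

By the coarea formula, $t\mapsto\int_{\{y>-t\}}\lambda s\varphi\,dx$ has derivative $\int\varphi\,d\nu$ at $t=0$. So all limit points of $(\mu_\tau,\varphi)$ lie between $(c-\epsilon)\int\varphi\,d\nu$ and $(c+\epsilon)\int\varphi\,d\nu$. A partition of unity now gives $(\mu_\tau,\varphi)\to\int z\varphi\,d\nu$ for every $\varphi\in C(\bar\Omega)$.

Test (2.9) with $z'\in\mathcal H$, pass to the limit, and use (2.10). We obtain

$$\langle z,z'\rangle+\int zz'\,d\nu=(v,z').$$

Thus $z=Vv$, independently of the subsequence. □

Let $\mathcal K$ be the compact metrizable space of compact subsets of $\bar\Omega$ with the Hausdorff topology. The empty set is included as an isolated point.

**LEMMA 2.5.** *Let $y_d$ be regular. Suppose that, along a subsequence, $K_h\to K$ in $\mathcal K$ and $V_h\to V'$ in the weak operator topology. Then $K\subset\Sigma$ and $V'\le V^K$. If $K$ is finite, then $V'=V^K$.*

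*Proof.* Uniform convergence of $y_h$ gives $K\subset\Sigma$. Let $z_h=V_hv$, so that $\langle z_h,z_h\rangle_h\le\|v\|^2$. By Lemma 2.1 and (2.4), along a further subsequence $z_h\to z$ uniformly and

$$(L+\lambda E_h)z_h\rightharpoonup(-\Delta+\lambda\chi)z,$$

where $z\in\mathcal H$ and $z=0$ on $K$. Weak lower semicontinuity, (2.7), and (2.8) give $V'\le V^K$.

Now let $K$ be finite. Suppose first that $z\in\mathcal H$ vanishes on an open set $U\supset K$ with $\bar U\subset\mathcal O$. Put

$$f=(-\Delta+\lambda\chi)z,\qquad z_h=(L+\lambda E_h)^{-1}(1_{\mathcal O_h}P_hf).$$

By (2.4) and Lemma 2.1(i), $z_h\to z$ uniformly and $\|\tilde z_h\|_{H^1(U)}\to0$. Choose $\zeta$ vanishing near $K$ with $1-\zeta\in C_c^\infty(U)$. By Lemma 2.1(ii), $\zeta z_h$ is admissible in (2.8) for small $h$, and $(L+\lambda E_h)(\zeta z_h)\to\zeta f=f$ in $L^2$. Hence

$$(v,V'v)\ge2(v,z)-\langle z,z\rangle.$$

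It remains to show that such functions are dense among those admissible in (2.7). Let $z$ be admissible there, and take $\eta\in C_c^\infty(\mathcal O)$ equal to one near $K$. A bounded functional on $H_0^2(\mathcal O)$ that annihilates $C_c^\infty(\mathcal O\setminus K)$ is a distribution supported in the finite set $K$. For $d\ge2$, a distribution in $H^{-2}$ supported at a point is a multiple of the Dirac mass, as its Fourier transform shows. The functional therefore annihilates $\eta z$. By the Hahn–Banach theorem, $\eta z$ is an $H^2$ limit of functions $\psi_k\in C_c^\infty(\mathcal O\setminus K)$. The functions $(1-\eta)z+\psi_k\in\mathcal H$ vanish near $K$ and converge to $z$. □

## 3. The zero set

From now on the target is random, and all other data are fixed.

*Assumption* (N). The target is an almost surely uniformly convergent series

$$y_d=\varphi_0+\sum_{j\ge1}\xi_j\varphi_j,\qquad\varphi_j\in C(\bar\Omega).$$

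The uniform closure of the span of $\{\varphi_j\}_{j\ge1}$ contains $C_c(\Omega)$. For every $m$, the conditional law of $(\xi_1,\dots,\xi_m)$ given $(\xi_j)_{j>m}$ has a density.

For instance, the $\varphi_j$ may be the monomials, and the $\xi_j$ may be independent uniform or Gaussian variables with rapidly decreasing positive variances. Assumption (N) is preserved by conditioning on an event of positive probability. It implies that the nodal vector of $y_d$ has a density in $R^n$, because the nodal vectors of finitely many $\varphi_j$ span $R^n$.

For a regular target and a bounded Borel function $\phi$ on $\Sigma$, put $T_\phi=\int\phi(x)\,G_x\otimes G_x\,d\nu$. Fredholm's expansion [14] reads

$$\det(I+T_\phi)=\sum_{k\ge0}\frac1{k!}\int_{\Sigma^k}\prod_{i=1}^k\phi(a_i)\,\det[G(a_i,a_j)]\,d\nu^k(a).\tag{3.1}$$

Hence a probability measure $\mathsf P_{y_d}$ on $\mathcal K$ is defined by

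$$\int F\,d\mathsf P_{y_d}=\frac1{\det(I+T)}\sum_{k\ge0}\frac1{k!}\int_{\Sigma^k}F(\{a_1,\dots,a_k\})\det[G(a_i,a_j)]\,d\nu^k(a).\tag{3.2}$$

This is the law of the determinantal point process on $\Sigma$ with weight kernel $G$ and reference measure $\nu$.

**THEOREM 3.1.** *Suppose that* (N) *holds and that $y_d$ is almost surely regular. Then, for every $F\in C(\mathcal K)$ and every bounded measurable function $Z$ of $(\xi_j)$,*

$$\lim_{h\to0}\mathbb E[Z\,F(K_h)]=\mathbb E\Big[Z\int F\,d\mathsf P_{y_d}\Big].\tag{3.3}$$

*Moreover, almost surely, the cluster points of $(K_h)$ in $\mathcal K$ are exactly the compact subsets of $\Sigma$, including the empty set.*

*Proof.* We use two classical facts.

(a) If maps $\Phi_h:R^m\to R^m$ have a common Lipschitz constant and converge pointwise to $\Phi$, then every minor of $\Phi_h'$ converges weakly-$*$ in $L^\infty$ to the corresponding minor of $\Phi'$ [2, 11, 13].

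(b) Every sequence of random elements $X_h$ of a compact metric space has a subsequence and a random probability measure $\kappa$ such that $\mathbb E[Zf(X_h)]\to\mathbb E[Z\int f\,d\kappa]$ for all bounded $Z$ and continuous $f$ [1]. Almost surely, $\kappa$ is concentrated on the cluster points of $(X_h)$. Indeed, for each open set $U$ in a countable base, $\kappa(U)=0$ almost surely on the event that $X_h\notin U$ for all small $h$.

The self-adjoint operators on $L^2$ between $0$ and $I$ form a compact metrizable space in the weak operator topology. Starting from an arbitrary subsequence, apply (b) to $X_h=(K_h,V_h)$. We obtain a random measure $\kappa$ on pairs $(K,V')$, and the conclusions of Lemma 2.5 hold for $\kappa$-almost every pair. We show that the law of $K$ under $\kappa$ is $\mathsf P_{y_d}$.

*Step 1: the minors.* Fix $m$ and condition on $(\xi_j)_{j>m}$. Regard

$$\Phi_h=\big((y_h,\varphi_i)\big)_{i=1}^m,\qquad \Phi=\big((y,\varphi_i)\big)_{i=1}^m$$

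as functions of $(\xi_1,\dots,\xi_m)\in R^m$. By Lemma 2.2, fact (a) applies. Integrate a minor against $Z$ times the conditional density, and then use dominated convergence in the remaining variables.

By Theorem 2.4 and (N), almost surely $\Phi'=[(\varphi_i,V\varphi_j)]$. Likewise, $\Phi_h'=[(\varphi_i,V_h\varphi_j^h)]$ almost surely on the event $\{y_h<y_d\}$, where $\varphi_j^h$ is the nodal vector of $\varphi_j$. The probability of this event tends to one, and $\varphi_j^h\to\varphi_j$ in $L^2$.

Since $Z$ is arbitrary, each minor of $[(\varphi_i,V\varphi_j)]$ is almost surely the $\kappa$-mean of the same minor of $[(\varphi_i,V'\varphi_j)]$. There are countably many minors, and the span of the $\varphi_j$ is dense in $L^2$. Thus, almost surely,

$$\int\det[(v_i,V'w_j)]_{i,j=1}^k\,d\kappa=\det[(v_i,Vw_j)]_{i,j=1}^k\tag{3.4}$$

for all $k$ and all $v_i,w_j\in L^2$. Fix an outcome for which all the preceding statements hold, and put $Q=T(I+T)^{-1}$.

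*Step 2: finiteness.* Use (3.4) with $k=1$, the inequality $V'\le V^K$, and (2.6). Since $\iota^*$ has dense range, we get

$$\int\langle z,\Pi_Kz\rangle\,d\kappa\le\langle z,Qz\rangle\qquad\text{for all }z\in\mathcal H.$$

Summation over an orthonormal basis gives $\int\operatorname{rank}\Pi_K\,d\kappa\le\operatorname{tr}Q<\infty$. The elements $G_x$, $x\in\Sigma$, are linearly independent, because $\Sigma\subset\mathcal O$ and $C_c^\infty(\mathcal O)\subset\mathcal H$. So $K$ is finite $\kappa$-almost surely, and Lemma 2.5 gives $V'=V^K$.

*Step 3: identification.* Equation (3.4) now says that, for arbitrary $z_i,z_j'\in\mathcal H$, every minor of $[\langle z_i,(I-\Pi_K)z_j'\rangle]$ has as its mean the same minor with $Q$ in place of $\Pi_K$. For a fixed matrix $M$, the function $X\mapsto\det(M-X)$ is a constant plus a linear combination of minors of $X$. Therefore the exterior powers satisfy

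$$\int\Lambda^k\Pi_K\,d\kappa=\Lambda^kQ,\qquad k\ge0.$$

These operators are positive semidefinite and $\Lambda^kQ$ has finite trace, so the integral converges in the trace norm. Let $B$ be a bounded operator on $\mathcal H$. Multiply by $(-1)^k\Lambda^kB$, take traces, and sum over $k$. This is allowed because

$$\sum_k\|B\|^k\operatorname{tr}\Lambda^kQ=\det(I+\|B\|Q)<\infty.$$

We obtain

$$\int\det(I-B\Pi_K)\,d\kappa=\det(I-BQ).\tag{3.5}$$

For $\psi\in C_c^\infty(\mathcal O)$, multiplication by $\psi$ is bounded on $\mathcal H$. Let $B$ be its adjoint. Then $BG_x=\psi(x)G_x$, and so

$$\det(I-B\Pi_K)=\prod_{x\in K}(1-\psi(x)),\qquad I-BQ=(I+T_{1-\psi})(I+T)^{-1}.$$

By (3.1), (3.2), and (3.5), the product $\prod_{x\in K}(1-\psi(x))$ has the same mean under $\kappa$ and under $\mathsf P_{y_d}$. Let $\psi$, with values in $[0,1]$, converge pointwise to the indicator of a compact set $S\subset\Sigma$. It follows that the two measures agree on the events $\{K\cap S=\emptyset\}$. These events are closed under intersection and generate the Borel sets of the space of compact subsets of $\Sigma$. Hence the law of $K$ under $\kappa$ is $\mathsf P_{y_d}$.

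This law does not depend on the subsequence, which proves (3.3).

Finally, $\nu$ has support $\Sigma$, and $\det[G(a_i,a_j)]>0$ at distinct points of $\Sigma$. So every finite subset of $\Sigma$, and hence every compact subset, lies in the support of $\mathsf P_{y_d}$. By (b), each of them is a cluster point of $(K_h)$. There are no others, since $y_h\to y$ uniformly. □

## 4. First order conditions

We now return to (1.3). To allow other conventions at the kink, fix a nonempty countable set $\mathcal C\subset[0,1]$. We say that a point *satisfies (1.3) with slopes in $\mathcal C$* if (1.3) holds after each entry $E_{ii}(y)$ with $y_i=0$ is replaced by some element of $\mathcal C$. The choice $\mathcal C=\{0\}$ gives (1.3) itself. The choice $\mathcal C=\{0,1\}$ allows either one-sided derivative at each zero component.

**THEOREM 4.1.** *Suppose that* (N) *holds and that $y_d$ is almost surely regular. Let $p=\mathbb E[\det(I+T)^{-1}]$. The probability of each of the following events tends to $p$:*

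(i) *$y_h$ satisfies* (1.4);

(ii) *$(y_h,u_h)$ satisfies* (1.3) *with slopes in $\mathcal C$.*

*If, in addition, $y(q)<y_d$ on $\bar\Omega$ almost surely, then the same is true of the event*

(iii) *some point satisfies* (1.3) *with slopes in $\mathcal C$.*

*Almost surely on $\{\Sigma\ne\emptyset\}$, each of these events occurs for infinitely many $h$ and fails for infinitely many $h$. If $\mathbb P(\Sigma\neq\emptyset)>0$, then $0<p<1$.*

*Proof.* Event (i) is $\{K_h=\emptyset\}$. The empty set is isolated in $\mathcal K$ and has $\mathsf P_{y_d}$-measure $\det(I+T)^{-1}$. This number is positive, and it is less than one when $\Sigma\ne\emptyset$. So Theorem 3.1 gives all the assertions for (i). It suffices to show that, almost surely, the other events are equivalent to (i) for all small $h$.

If $K_h=\emptyset$ and $y_h<y_d$, then $(2.1)_h$ gives (1.3). Thus (i) implies (ii) for small $h$.

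Conversely, suppose that (ii) holds, and let $\hat\chi$ be the modified diagonal. Then $y_h$ solves the linear system

$$
L(y-g)+\lambda\hat\chi y=\begin{cases}u_d+s/\alpha&\text{on }\mathcal O_h,\\ q&\text{elsewhere,}\end{cases}
\qquad (L+\lambda\hat\chi)s=y_d-y.\tag{4.1}
$$

For fixed $\hat\chi$ and $\mathcal O_h$, this is the optimality system of a strictly convex quadratic problem. It determines $y$ as an affine function of the nodal vector $y_d$.

If $x_i\in\mathcal O_h$, the component $y_i$ of this function is not constant. To see this, let $e_i$ be the $i$th unit vector and $z=(L+\lambda\hat\chi)^{-1}e_i$, so that $z_i>0$. Adding $z+\alpha(L+\lambda\hat\chi)e_i$ to $y_d$ adds $(z,\alpha e_i)$ to the solution $(y,s)$ of (4.1). Hence the equation $y_i=0$ confines $y_d$ to a hyperplane, which has probability zero.

There are only countably many choices of $h$, $i$, $\hat\chi$, and $\mathcal O_h$. So, almost surely, (ii) implies $K_h\cap\mathcal O_h=\emptyset$ for every $h$. By (R2), $K_h\subset\mathcal O_h$ for small $h$, and then (ii) implies (i).

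Finally, suppose that $y(q)<y_d$ on $\bar\Omega$. By Lemma 2.1, the discrete state belonging to $q$ converges uniformly to $y(q)$. So for small $h$ all feasible discrete states lie below $y_d$. Any point as in (iii) then solves $(2.1)_h$, and it equals $(y_h,u_h)$ by Lemma 2.2. Thus (iii) is equivalent to (ii). □

When $y(q)<y_d$, the reduced objectives of (1.1) and, for small $h$, of (1.2) equal $\theta^+$ on the feasible set. The failure of (iii) therefore occurs in strongly convex problems. The following example shows that all the hypotheses can be met and that $p$ can be arbitrarily small.

*Example* 4.1. Let $\bar y\in C^\infty(\bar\Omega)$ equal $g$ on $\partial\Omega$, and suppose that its zero set is nonempty and contains no critical point. On the unit square with $g=-1$, one may take $\bar y(a,b)=-1+2\sin\pi a\,\sin\pi b$. Put

$$
\begin{gathered}
\bar u=-\Delta\bar y+\lambda\bar y^+,\qquad \rho=1+\max_{\bar\Omega}(-\Delta)^{-1}1,\qquad \bar s=(-\Delta+\lambda1_{\{\bar y>0\}})^{-1}\rho,\\
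q=\bar u+1,\qquad u_d=\bar u-\bar s/\alpha,\qquad \varphi_0=\bar y+\rho.
\end{gathered}
$$

Then $(\bar y,\bar u,\bar s)$ solves (2.1) for the target $\varphi_0$, and comparison gives $y(q)\le\varphi_0-1$.

**PROPOSITION 4.2.** *In Example* 4.1 *there are constants $c,C,\alpha_0>0$ with the following property. For every $\alpha\le\alpha_0$ there is $\delta>0$ such that every target with $\|y_d-\varphi_0\|_\infty\le\delta$ is regular, satisfies $y(q)<y_d$, and has*

$$c\,\alpha^{-(d-1)/3}\le\log\det(I+T)\le C\alpha^{-(d-1)/3}.$$

*Consequently, for every random target in this ball that satisfies* (N)*,*

$$\exp\big(-C\alpha^{-(d-1)/3}\big)\le\lim_{h\to0}\mathbb P\big(\text{(1.3) has a solution}\big)\le\exp\big(-c\,\alpha^{-(d-1)/3}\big).$$

*Proof.* Fix $\alpha$ and let $y_d\to\varphi_0$ uniformly. Then $y\to\bar y$ uniformly, so $\chi\to1_{\{\bar y>0\}}$ a.e. It follows that $s\to\bar s$ and $u\to\bar u$ uniformly. Interior elliptic estimates give $y\to\bar y$ in $C^1$ on compact subsets of $\Omega$.

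For small $\delta<1$ the target is therefore regular, $y(q)<y_d$, and $\mathcal O=\Omega$. Moreover,

$$c_1r^{d-1}\le\nu(B_r(x))\le C_1r^{d-1}\qquad(x\in\Sigma,\ r\le r_0),\tag{4.2}$$

and these balls lie in $\Omega$. The constants can be chosen independently of $\alpha$, because $\bar y$ and $\bar s$ do not depend on $\alpha$. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $T$.

For the lower bound, take $r=\alpha^{1/3}$ and choose $m\ge cr^{1-d}$ disjoint balls of radius $r$ centered on $\Sigma$. In each ball take a rescaled bump function that equals one on the concentric ball of radius $r/2$. A combination $z$ of these functions with coefficients $b_i$ satisfies

$$\langle z,z\rangle\le C(r^d+\alpha r^{d-4})\sum b_i^2\le Cr^{d-1}\sum b_i^2\le C\langle Tz,z\rangle.$$

Hence $\tau_m\ge1/C$, and $\log\det(I+T)\ge m\log(1+1/C)$.

For the upper bound, let $r\le r_0$ be arbitrary. Cover $\Sigma$ by at most $Cr^{1-d}$ balls of radius $r$, centered on $\Sigma$ and with bounded overlap. The functions in $\mathcal H$ that are $L^2$-orthogonal to the affine functions on each ball form a subspace of codimension at most $Cr^{1-d}$. For such $z$, the Bramble–Hilbert lemma gives

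$$\sup_{B_r}z^2\le Cr^{4-d}\|\nabla^2z\|^2_{L^2(B_r)}$$

on each ball. By (4.2),

$$\langle Tz,z\rangle\le Cr^3\|z\|_{H^2}^2\le Cr^3\alpha^{-1}\langle z,z\rangle.$$

We also have $\tau_1\le C/\alpha$. The min-max principle thus gives $\tau_k\le C\alpha^{-1}k^{-\beta}$ for all $k$, where $\beta=3/(d-1)>1$. Therefore

$$\log\det(I+T)\le\int_0^\infty\log(1+C\alpha^{-1}t^{-\beta})\,dt=C'\alpha^{-1/\beta}.$$

The last assertion follows from Theorem 4.1. □

## 5. Final remarks

Theorem 4.1 shows that the differentiability hypothesis in [3, Theorem 3.3] cannot be removed by assuming strong convexity, a regular interface, generic data, and a fine mesh, even all together. No countable set of slopes at the kink repairs (1.3). In contrast, Lemma 2.2 shows that for regular targets and small $h$ the optimal solution always satisfies the system with slopes in the whole interval $[0,1]$. This is the system of [3, Lemma 2.3]. There is thus a reason to treat the slope as an unknown, as is done in [4], even when the continuous state vanishes only on a null set.

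The results have three limitations. First, Hausdorff convergence does not exclude that several zero nodes merge into one limit point. Theorem 3.1 gives

$$\liminf_{h\to0}\mathbb P(|K_h|\ge k)\ge\mathbb E\,\mathsf P_{y_d}(|K|\ge k)$$

for every $k$, but we have proved convergence to the right-hand side only for $k=1$. Second, the assumption $g\ne0$ keeps the zero sets away from $\partial\Omega$, and we have not treated interfaces that meet the boundary. Third, condition (R1) makes the adjoint state positive. This is used for the uniform Lipschitz bound (2.3), and the case in which the adjoint state changes sign on $\Sigma$ is not covered.
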